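# A SHORT CONVERGENCE PROOF FOR PSEUDO-TRANSIENT CONTINUATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pseudo-transient continuation (Ψtc) solves $F(x)=0$ by linearly implicit time stepping, with timesteps that grow as the residual falls. We give a short proof of the convergence theorem of Kelley and Keyes. As in their work, $F'$ is bounded and Lipschitz continuous, the exact transient tends to a root satisfying a linear stability bound, the first timestep and the linear solver tolerances are small, and any cap on the timestep is large. The proof consists of one local contraction and one a priori bound on the timesteps, and it treats exact and inexact steps together. It also rules out stagnation of the timestep, which the original theorem allows as an alternative.

**Key words.** pseudo-transient continuation, switched evolution relaxation, inexact Newton methods, global convergence

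**AMS subject classifications.** 65H10, 65J15, 65L20

## 1. Introduction.

Many nonlinear equations $F(x)=0$ describe the steady state of an evolution

$$z'=-V^{-1}F(z),\qquad z(0)=x_0, \tag{1.1}$$

where $V$ is a fixed invertible scaling. Pseudo-transient continuation (Ψtc) follows this evolution while the residual is large and turns into Newton's method as the residual becomes small.

The basic convergence theorem is due to Kelley and Keyes [8]. It has been extended to differential-algebraic equations [2], nonsmooth equations [5], and constrained dynamics [9]; see [7] for a survey. Deuflhard [4] and Amrein and Wihler [1] analyze residual reduction under contractivity conditions and derive other timestep controls. In [8], by contrast, contractivity is required only near the root. We know of no simpler proof under those hypotheses than the original, and we use it as our point of comparison.

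### 1.1. The iteration.

We work in $\mathbb R^d$ with any norm or, more generally, in a Banach space on which $V$ and $V^{-1}$ are bounded. Given $x_0$ and $0<\delta_0<\infty$, the iteration is

$$x_{n+1}=x_n+s_n,\qquad \|(\delta_n^{-1}V+F'(x_n))s_n+F(x_n)\|\le\eta_n\|F(x_n)\|. \tag{1.2}$$

The numbers $\eta_n\ge0$ are forcing terms in the sense of [3], and $\eta_n=0$ gives the exact method. We allow $\delta_n=\infty$ for $n\ge1$, with $\delta_n^{-1}=0$. The iteration stops if $F(x_n)=0$. In the theorems below this can happen only at the desired root, and asymptotic statements refer to iterations that do not stop.

### 1.2. Timestep rules.

Our main concern is switched evolution relaxation (SER) [10], in the form

$$\delta_{n+1}=\phi\left(\delta_n\frac{\|F(x_n)\|}{\|F(x_{n+1})\|}\right). \tag{1.3}$$

The local theory in [8] also covers the rule

$$\delta_{n+1}=\phi\left(\delta_n/\|s_n\|\right). \tag{1.4}$$

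*Assumption* 1.1. There are $0<\xi_t\le\delta_{max}\le\infty$ such that $\phi(\xi)=\xi$ for $\xi\le\xi_t$ and $\phi(\xi)=\delta_{max}$ for $\xi>\xi_t$.

This includes the three options in [8]: unrestricted growth, a finite cap, and a switch to Newton's method. In every case

$$\min(\xi,\delta_{max})\le\phi(\xi)\le\delta_{max}. \tag{1.5}$$

### 1.3. The phases and the idea of the proof.

Kelley and Keyes distinguish an initial phase in which $x_n$ approaches the root, a midrange in which $\delta_n$ grows, and a terminal phase of fast convergence. They analyze each phase for exact steps and then revisit each for inexact steps. Two observations shorten the argument.

1. *SER timesteps can be bounded without knowing where the iterates are.* A small timestep $\delta_n$ changes $\log\|F(x_n)\|$ by $O(\delta_n)$. Hence $|\log(\delta_n/\delta_0)|$ is at most a constant times the elapsed time. In [8] the timestep bounds depend on the iterates staying in a tube about the trajectory, and staying in the tube depends on the timestep bounds. That coupled argument is not needed here.
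2. *Near the root, one inequality serves for all timesteps and all small forcing terms.* Combined with the fact that SER preserves $\delta_n\|F(x_n)\|$ until $\phi$ intervenes, it gives convergence, growth of the timestep, and the rates.

The plan of following the transient into a region of contraction comes from [8]. So do the invariant $\delta_n\|F(x_n)\|$ and the exact-step form of the error identity in section 2.1. Treating an interpolating polygon as an approximate solution of a differential equation is classical [6, Chapter I].

## 2. Convergence of the iteration.

We use the following hypotheses, which are implied by Assumption 2.1 of [8].

*Assumption* 2.1.

1. $F$ is Fréchet differentiable on the whole space, $\|F'(x)\|\le M$ for all $x$, and $F'$ has Lipschitz constant $\gamma$.
2. $F(x^*)=0$, and there are $\beta,\rho_0>0$ such that $\|(I+\delta V^{-1}F'(x))^{-1}\|\le(1+\beta\delta)^{-1}$ whenever $\delta\ge0$ and $\|x-x^*\|\le\rho_0$.
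3. The solution $z$ of (1.1) tends to $x^*$ as $t\to\infty$.

Multiplying $F$ and $V$ by the same positive number changes none of (1.1)–(1.4). We therefore assume that $\|V^{-1}\|=1$, with $M$ and $\gamma$ referring to the rescaled $F$. Put $f=V^{-1}F$. Then $\|f(x)\|\le\|F(x)\|$, and part 1 also holds for $f$.

Write $F_n=F(x_n)$, $e=x-x^*$, and $e_n=x_n-x^*$. By (1.2),

$$(\delta_n^{-1}I+f'(x_n))s_n=-f(x_n)+r_n,\qquad \|r_n\|\le\eta_n\|F_n\|. \tag{2.1}$$

We begin near the root, since that analysis tells us which ball the initial phase must reach.

### 2.1. Near the steady state: Midrange and terminal phases.

Part 2 of Assumption 2.1 says that

$$\|(\delta^{-1}I+f'(x))^{-1}\|\le(\delta^{-1}+\beta)^{-1}\qquad(\|e\|\le\rho_0) \tag{2.2}$$

for $0<\delta<\infty$. The right side is less than $\delta$, so $f'(x)$ is invertible by the Neumann series, and (2.2) extends to $\delta=\infty$ by continuity. In particular, $\beta\le M$. Fix positive numbers $\rho\le\min(\rho_0,1/4)$, $\bar\eta$, and $\Delta$ with

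$$\Delta^{-1}+\gamma\rho+M\bar\eta\le\frac{\beta^2}{4M}. \tag{2.3}$$

The right side of (2.3) is at most $\beta/4$, and $\bar\eta<1$.

**THEOREM 2.1.** *Let Assumption 1.1 and parts 1 and 2 of Assumption 2.1 hold, and let the timesteps obey (1.3) or (1.4). Suppose that $\|e_0\|\le\rho$, $\delta_{max}\ge\Delta$, and $\eta_n\le\bar\eta$ for all $n$. Then, for every $\delta_0>0$, the linear systems in (1.2) are nonsingular, $\delta_n\to\delta_{max}$, and $x_n\to x^*$ q-linearly.*

*If $\delta_{max}=\infty$ and $\eta_n\to0$, the convergence is q-superlinear. If $\delta_{max}=\infty$, $\eta_n=O(\|F_n\|)$, and (1.3) is used, it is q-quadratic.*

*Proof.* Taylor's theorem gives $\|f'(x)e-f(x)\|\le\gamma\|e\|^2$. For $\|e\|\le\rho$ we also have $\|f'(x)e\|\ge\beta\|e\|$ by (2.2), so

$$\tfrac12\beta\|e\|\le\|F(x)\|\le M\|e\|. \tag{2.4}$$

Adding $(\delta_n^{-1}I+f'(x_n))e_n$ to both sides of (2.1) gives

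$$(\delta_n^{-1}I+f'(x_n))e_{n+1}=\delta_n^{-1}e_n+[f'(x_n)e_n-f(x_n)]+r_n.$$

Hence, if $\|e_n\|\le\rho$,

$$\|e_{n+1}\|\le\frac{\delta_n^{-1}+\gamma\|e_n\|+M\eta_n}{\delta_n^{-1}+\beta}\,\|e_n\|\le\frac{\delta_n^{-1}+\beta/4}{\delta_n^{-1}+\beta}\,\|e_n\|. \tag{2.5}$$

All iterates therefore stay in the ball $\|e\|\le\rho$, where the linear systems are nonsingular. In particular, $\|s_n\|\le2\rho\le1/2$.

Suppose that $\delta_n\ge\Delta$ for some $n$. Then (2.3)–(2.5) give

$$\|e_{n+1}\|\le\frac{\beta}{4M}\|e_n\|,\qquad \|F_{n+1}\|\le\frac\beta4\|e_n\|\le\frac12\|F_n\|.$$

Under either rule, (1.5) yields $\delta_{n+1}\ge\min(2\delta_n,\delta_{max})\ge\Delta$. By induction, $\delta_n\to\delta_{max}$ and $e_n\to0$ q-linearly.

Such an $n$ must exist. Otherwise no timestep equals $\delta_{max}$, so $\phi$ always acts as the identity. Under (1.4) the timestep would then at least double at every iteration, which is impossible. Under (1.3) we would have

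$$\delta_n=\frac{\delta_0\|F_0\|}{\|F_n\|}\ge\frac{\delta_0\|F_0\|}{M\rho}>0.$$

This lower bound and (2.5) force $e_n\to0$. The equality then forces $\delta_n\to\infty$, again a contradiction.

The faster rates follow from the first inequality in (2.5). For the quadratic rate, note that (1.3) and (1.5) with $\delta_{max}=\infty$ imply $\delta_n\|F_n\|\ge\delta_0\|F_0\|$, so that $\delta_n^{-1}=O(\|e_n\|)$. □

### 2.2. Following the transient: Initial phase.

The next lemma involves neither the root nor any stability property.

**LEMMA 2.2.** *Let Assumption 1.1 and part 1 of Assumption 2.1 hold, let $F_0\ne0$, and let the timesteps obey (1.3). Given $T>0$, put $Q=\exp(8MT)$. Suppose that $Q\delta_0\le\min(\xi_t,1/(8M))$ and $\eta_n\le\hat\eta\le1$ for all $n$. Then the linear systems in (1.2) are nonsingular up to an index $N$ at which*

$$\|x_N-z(T)\|\le\left[4\delta_0+T\exp(MT)\,(8M\delta_0+Q\hat\eta)\right]\|F_0\|. \tag{2.6}$$

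*Proof.* Consider a step with $F_n\ne0$ and $M\delta_n\le1/8$. By the Neumann series, the operator in (2.1) has an inverse of norm at most $2\delta_n$, so

$$\|s_n\|\le4\delta_n\|F_n\|. \tag{2.7}$$

Thus $\|F_{n+1}-F_n\|\le4M\delta_n\|F_n\|$. Since $|\log(1+u)|\le2|u|$ for $|u|\le1/2$,

$$\left|\log\frac{\|F_{n+1}\|}{\|F_n\|}\right|\le8M\delta_n. \tag{2.8}$$

Let $h=\delta_0\|F_0\|$ and $t_n=\sum_{k<n}\delta_k$. We claim that, as long as $t_n\le T$,

$$\left|\log\frac{\|F_n\|}{\|F_0\|}\right|\le8Mt_n\qquad\text{and}\qquad\delta_n\|F_n\|=h. \tag{2.9}$$

This is clear for $n=0$. If it holds for $n$, then $\delta_n\le Q\delta_0\le1/(8M)$, and (2.8) gives the first assertion for $n+1$. If $t_{n+1}\le T$, the argument of $\phi$ in (1.3) is therefore $h/\|F_{n+1}\|\le Q\delta_0\le\xi_t$, which gives the second.

By (2.9), $\delta_n\ge\delta_0/Q$ while $t_n\le T$, so there is an $N$ with $t_N\le T<t_{N+1}$. For $n\le N$, (2.7) and (2.9) give $\|s_n\|\le4h$ and $\|F_n\|\le Q\|F_0\|$.

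Let $y$ be the piecewise linear function with $y(t_n)=x_n$ for $0\le n\le N+1$. On $(t_n,t_{n+1})$ we have $y'=s_n/\delta_n$ and $\|y-x_n\|\le\|s_n\|$. By (2.1),

$$\|y'+f(y)\|=\|f(y)-f(x_n)-f'(x_n)s_n+r_n\|\le8Mh+Q\hat\eta\|F_0\|=:D.$$

Since $z'+f(z)=0$ and $z(0)=y(0)$,

$$\|y(t)-z(t)\|\le TD+M\int_0^t\|y(\tau)-z(\tau)\|\,d\tau\qquad(0\le t\le T).$$

Gronwall's inequality gives $\|y(T)-z(T)\|\le TD\exp(MT)$. Adding $\|x_N-y(T)\|\le4h$ proves (2.6). □

### 2.3. Global convergence.

**THEOREM 2.3.** *Let Assumptions 1.1 and 2.1 hold, and let the timesteps obey (1.3).*

1. *For every $\epsilon>0$ there are $\hat\delta,\hat\eta>0$ such that, if $\delta_0\le\hat\delta$ and $\eta_n\le\hat\eta$ for all $n$, then $\|e_N\|<\epsilon$ for some $N$.*
2. *If $\delta_{max}\ge\Delta$, there are $\hat\delta,\hat\eta>0$ such that, if $\delta_0\le\hat\delta$ and $\eta_n\le\hat\eta$ for all $n$, then all linear systems in (1.2) are nonsingular, $\delta_n\to\delta_{max}$, and $x_n\to x^*$ with the asymptotic rates of Theorem 2.1.*

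*Proof.* If $F_0=0$, then $z$ is constant and $x_0=x^*$. Otherwise choose $T>0$ with $\|z(T)-x^*\|<\epsilon/2$. For sufficiently small $\hat\delta$ and $\hat\eta$, Lemma 2.2 applies and the right side of (2.6) is less than $\epsilon/2$. This proves part 1.

For part 2, take $\epsilon=\rho$, reduce $\hat\eta$ so that $\hat\eta\le\bar\eta$, and apply Theorem 2.1 to the iteration started from $(x_N,\delta_N)$. □

## 3. Comparison with the original analysis.

The proof is now complete. Theorem 2.1 gives Theorems 2.3 and 3.3 of [8], and part 1 of our Theorem 2.3 gives Theorems 2.4 and 3.4 of [8]. Part 2 is the combined global result.

Several ingredients of the original proof have disappeared. There is no tube about the trajectory, and no need to show that a small residual in that tube implies closeness to the root. No truncation errors are estimated, because the defect of the polygon is read directly from (2.1). The convergence theory of the chord method is not used, and inexact steps need no second pass.

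The result is also somewhat stronger.

- The alternative $\inf_n\delta_n=0$ in [8, Theorems 2.3 and 3.3] does not occur.
- Uniform boundedness of $(I+\delta_nV^{-1}F'(x_n))^{-1}$, a hypothesis of [8, Theorem 3.4], is not assumed.
- The forcing term enters (2.5) with the weight $M\delta_n/(1+\beta\delta_n)$. This shows why one tolerance $\bar\eta$ works for arbitrarily small timesteps, which is not apparent from [8, (3.4)].

Two supplementary remarks complete the correspondence. Neither is needed in section 2.

### 3.1. The terminal phase without stability.

Lemmas 2.1 and 3.1 of [8] and their corollaries take $\delta_0$ to be large. They assume of $F$ only that $F(x^*)=0$, that $F'(x^*)$ is nonsingular, and that $F'$ is Lipschitz continuous on a ball $\|e\|\le\rho_0$. Our argument covers this case as well.

Let $M$ bound $\|F'\|$ on the ball, set $\beta=1/(2\|f'(x^*)^{-1}\|)$, and impose (2.3). For $\Delta\le\delta\le\infty$ and $\|e\|\le\rho$, the operator $\delta^{-1}I+f'(x)$ is within $\beta/4$ of $f'(x^*)$, so its inverse has norm at most $1/\beta$. Hence (2.4) holds, and for $\delta_n\ge\Delta$ the first inequality in (2.5) holds with denominator $\beta$.

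When $\delta_0\ge\Delta$, the induction and the rate estimates in the proof of Theorem 2.1 use nothing more, so its conclusions remain valid. As before, the quadratic rate is asserted for SER, the rule named in the conclusions of those lemmas.

### 3.2. The size of the cap.

The particular threshold $\Delta$ costs no generality. Keep the other hypotheses of Theorem 2.1 and let $\delta_{max}$ be any finite positive number. Estimate (2.5) still holds. Under (1.4) the timestep at least doubles until it reaches $\delta_{max}$, where it stays, and so $x_n\to x^*$.

Under (1.3), let $k\le n$ be the last index with $\delta_k=\delta_{max}$, or let $k=0$ if there is none. Since $\|e_n\|\le\|e_k\|$, (2.4) gives

$$\delta_n=\delta_k\frac{\|F_k\|}{\|F_n\|}\ge\frac{\beta}{2M}\min(\delta_0,\delta_{max}).$$

By (2.5), $x_n\to x^*$ q-linearly. Moreover, $\delta_n=\delta_{max}$ infinitely often, since otherwise $\delta_n\|F_n\|$ would eventually be constant and $\delta_n$ would be unbounded.

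The iteration thus visits points arbitrarily near $x^*$ with timestep $\delta_{max}$. Consequently $\delta_n\to\delta_{max}$ for every cap that is large enough for the terminal phase, which is the form of the hypothesis in [8].

## 4. An example.

Theorem 2.3 is restricted to SER, as is the analysis of the initial phase in [8], where the corresponding question for (1.4) is left open. For that rule, as stated, the theorem is false.

Take $F(x)=\sin x$ on $\mathbb R$, with $V=1$, $\phi(\xi)=\xi$, and exact steps. For every $x_0\in(0,\pi)$, Assumption 2.1 holds with $x^*=0$, $\rho_0=1$, and $\beta=1/2$. For small $\delta_0$, rule (1.4) gives $\delta_1=(1+\delta_0\cos x_0)/\sin x_0$, which does not tend to zero with $\delta_0$. If $3\pi/4<x_0<\pi$, then as $\delta_0\to0$,

$$x_1\to x_0,\qquad x_2\to g(x_0):=x_0-\frac{\sin x_0}{\sin x_0+\cos x_0}.$$

The function $g$ is continuous on $(3\pi/4,\pi)$, with limit $+\infty$ at the left endpoint and $\pi$ at the right. We may therefore choose $x_0$ with $g(x_0)=2\pi$.

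Theorem 2.1 applies at the root $2\pi$, with a radius that does not depend on the timestep. For every sufficiently small $\delta_0$, the iterates from $x_2$ onward thus stay within $1/4$ of $2\pi$ and converge to it. No iterate comes within distance $2$ of the steady state $0$ selected by the dynamics.

## 5. Conclusions.

Under the hypotheses of Kelley and Keyes, convergence of Ψtc with SER follows from two elementary estimates. Estimate (2.8) keeps the timestep comparable to $\delta_0$ over any fixed time interval, so the iteration follows the transient. Estimate (2.5) makes a fixed ball about the root contract for every timestep, and the resulting decay of the residual drives the timestep up. The bound on $\delta_0$ is exponentially small in the length of the transient, as it is in [8], and is not intended as a practical choice.

## REFERENCES

[1] M. Amrein and T. P. Wihler, *Adaptive pseudo-transient-continuation-Galerkin methods for semilinear elliptic partial differential equations*, arXiv:1607.01421, 2016.

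[2] T. S. Coffey, C. T. Kelley, and D. E. Keyes, *Pseudotransient continuation and differential-algebraic equations*, SIAM J. Sci. Comput., 25 (2003), pp. 553–569.

[3] R. Dembo, S. Eisenstat, and T. Steihaug, *Inexact Newton methods*, SIAM J. Numer. Anal., 19 (1982), pp. 400–408.

[4] P. Deuflhard, *Adaptive Pseudo-transient Continuation for Nonlinear Steady State Problems*, ZIB-Report 02-14, Konrad-Zuse-Zentrum für Informationstechnik Berlin, 2002.

[5] K. R. Fowler and C. T. Kelley, *Pseudo-transient continuation for nonsmooth nonlinear equations*, SIAM J. Numer. Anal., 43 (2005), pp. 1385–1406.

[6] E. Hairer, S. P. Nørsett, and G. Wanner, *Solving Ordinary Differential Equations I: Nonstiff Problems*, 2nd ed., Springer, Berlin, 1993.

[7] C. T. Kelley, *Numerical methods for nonlinear equations*, Acta Numer., 27 (2018), pp. 207–287.

[8] C. T. Kelley and D. E. Keyes, *Convergence analysis of pseudo-transient continuation*, SIAM J. Numer. Anal., 35 (1998), pp. 508–523.

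[9] C. T. Kelley, L.-Z. Liao, L. Qi, M. T. Chu, J. P. Reese, and C. Winton, *Projected pseudotransient continuation*, SIAM J. Numer. Anal., 46 (2008), pp. 3071–3083.

[10] W. Mulder and B. van Leer, *Experiments with implicit upwind methods for the Euler equations*, J. Comput. Phys., 59 (1985), pp. 232–246.
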